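\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage[T1]{fontenc}
\usepackage[a4paper,top=3cm,bottom=2cm,left=3cm,right=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\title{A Short Proof of Whittle-like Indexability for Server Allocation in Content Delivery Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We give an elementary proof of the Whittle-like indexability theorem of Pattathil, Borkar and Kasbekar. One identity, whose terms are all non-negative, determines the optimal cost, all optimal stationary policies and the index in closed form. We keep their stability assumption and their tacit assumption that the file is stored on at least two servers, which we show to be necessary. The storage cost need only be non-decreasing and unbounded, rather than strictly convex.
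\end{abstract}

\section{Introduction}

A Content Delivery Network (CDN) keeps copies of popular files on several servers of a cluster. With resource pooling, the servers holding a file can work on the same request together, and each server has to decide which of its files to transmit. Pattathil, Borkar and Kasbekar \cite{PBK} base this decision on an index. For each file and each server storing it, they form a control problem for a single queue, in which that server can be switched off while the others work at full rate. Their main result \cite[Theorem 4.1]{PBK} is that this problem is Whittle-like indexable.

In this paper, we derive that theorem from the balance equations of the queue. We rewrite the storage cost as a linear function of the fractions of time that the server is off in the various states, and we bound these fractions by a geometric sequence. The excess of the cost over an explicit constant then becomes a sum of non-negative terms, equation \eqref{eq:main}. The theorem follows by asking when the terms vanish. Beyond elementary analysis, the only fact used is that the time averages of an irreducible positive recurrent Markov chain converge to its stationary distribution.

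We next describe the earlier approaches. The proof in \cite{PBK} starts from the average cost dynamic programming equation. It shows that the value function is monotone by coupling, and convex by value iteration and a vanishing discount limit. This gives an optimal threshold policy. It then shows that the probability of being passive increases with the threshold, and ends with an envelope argument from \cite{BP}. None of these steps is needed here.

Monotone optimal policies for service rate control go back to Crabill \cite{Crabill}. In \cite{SW}, Stidham and Weber obtain them for non-decreasing holding costs, without convexity, by analyzing first passage problems. In \cite{GH}, George and Harrison express the solution of the optimality equation in terms of the optimal cost, an idea that we borrow in Section \ref{sec:value}, after the main proof.

In \cite{GHK}, Glazebrook, Hodge and Kirkbride prove indexability for a queue with linear holding cost that draws on a pool of servers. They take monotonicity in the state from \cite{SW} and prove monotonicity in the price of service separately.

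In \cite{LAV} and \cite{AGV}, the index is expressed through stationary distributions. In particular, \cite[Proposition 2]{AGV} deduces indexability from two hypotheses: a threshold policy is optimal, and the probability of being passive increases strictly with the threshold. The shortest earlier route to the theorem that we know combines this criterion with \cite{SW} and a computation of that probability. It thus has three separate parts, one of them a theorem on the structure of optimal policies. Our argument replaces all three.

Closest in method is the work of Ni\~no-Mora on partial conservation laws \cite{NM02,NM06}. It also obtains threshold optimality and indexability together from linear identities, once conditions on marginal workloads and marginal costs have been verified. Our proof is a linear programming argument of the same family, with the optimality certificate written down directly. Its tools are classical. Lemma \ref{lem:pairs} is the occupation measure reduction \cite{Manne,Borkar}. Lemma \ref{lem:decomp} is a queue length decomposition in the spirit of Fuhrmann and Cooper \cite{FC}. The choice of the parameter $\theta$ is the usual device of fractional programming \cite{Dinkelbach}. Our contribution is to combine these with the bound of Lemma \ref{lem:cap} in the identity \eqref{eq:main}.

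Section \ref{sec:model} states the problem. Section \ref{sec:struct} gives two lemmas on occupation measures. Section \ref{sec:whittle} proves the theorem, and then obtains the value function as a by-product. Section \ref{sec:examples} contains examples and Section \ref{sec:conc} concludes.

Before turning to the model, we recall the notion of indexability, due to Whittle \cite{Whittle}, with the sign convention of \cite{PBK}. A Markov chain is run in an active or a passive mode, and each passive step costs an additional $\lambda\in\mathbb{R}$. Let $\mathcal{P}(\lambda)$ be the set of states in which it is optimal to be passive. The problem is indexable if $\mathcal{P}(\lambda)$ shrinks monotonically from the whole state space to the empty set as $\lambda$ goes from $-\infty$ to $+\infty$. The index of a state is the value of $\lambda$ at which both modes are optimal there.

\section{Model and problem formulation}
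\label{sec:model}

Fix a file and a server $k$ that stores it. Requests arrive as a Poisson process of rate $\Lambda>0$ and have exponential sizes of mean one. Let $\mu>0$ be the capacity of server $k$, let $a$ be the total capacity of the other servers storing the file, and put
\[
b=a+\mu,\qquad \rho=\Lambda/b .
\]
We assume $a>0$. This is implicit in \cite{PBK}, where the proof of Lemma 4.1 divides by $a$, and the theorem is false without it (see Section \ref{sec:examples}).

As in \cite{PBK}, we scale time so that $\Lambda+b\le 1$ and work with the uniformized queue length $X(n)\in\mathbf{S}=\{0,1,2,\dots\}$. The control $U(n)\in[0,1]$ is the fraction of its capacity that server $k$ withholds. Thus $U(n)=1$ is the \emph{passive} mode and $U(n)=0$ is the \emph{active} mode. Given the states and controls up to time $n$, the queue
\begin{itemize}
\item moves up by one with probability $\Lambda$,
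\item moves down by one with probability $b-\mu U(n)$, provided $X(n)>0$,
\end{itemize}
and otherwise stays where it is. An admissible policy may use the whole past and may randomize. A policy is \emph{stationary} if $U(n)=u(X(n))$ for some $u:\mathbf{S}\to[0,1]$. A fractional value of $u$ can equally be read as randomization between the two modes.

Storing $x$ requests costs $f(x)$ per step, where $f$ is non-decreasing and unbounded. This includes the increasing strictly convex costs of \cite{PBK}, and also the linear costs in its simulations. By adding a constant we may take $f\ge0$. From a given initial state, the cost of a policy is
\[
J=\limsup_{T\to\infty}\frac1T\sum_{n=0}^{T-1}\mathbb{E}\big[f(X(n))+\lambda U(n)\big].
\]
A policy is \emph{optimal} if it minimizes $J$ among all admissible policies from every initial state. The set of passive states is
\[
\mathcal{P}(\lambda)=\{x\in\mathbf{S}: u(x)=1 \text{ for some optimal stationary policy } u\}.
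\]
Section \ref{sec:value} shows that the dynamic programming equation defines the same set.

\medskip
\noindent\textbf{Stability Assumption:} $\rho<1$ and $\sum_x\rho^xf(x)<\infty$.
\medskip

This follows from the assumption of the same name in \cite{PBK}, which requires $b>\Lambda$ and a stable stationary policy of finite cost for the whole cluster. Indeed, under that policy our queue is served at rate at most $b$, so its stationary law $\nu$ satisfies $\Lambda\nu(x-1)\le b\nu(x)$. Hence $\nu(x)\ge c\rho^x$ for some $c>0$ and all large $x$, while $\sum_x\nu(x)f(x)<\infty$.

\section{Structural Properties of the Occupation Measures}
\label{sec:struct}

Call $(\pi,p)$ a \emph{balanced pair} if $\pi$ is a probability distribution on $\mathbf{S}$, $0\le p(x)\le\pi(x)$ for all $x$, and
\begin{equation}
\label{eq:balance}
\Lambda\pi(x-1)=b\pi(x)-\mu p(x)\qquad(x\ge1).
\end{equation}
Here $\pi(x)$ represents the fraction of time spent at $x$, and $p(x)$ the fraction spent at $x$ in the passive mode. Since $a\pi(x)\le\Lambda\pi(x-1)\le b\pi(x)$ and $a>0$, every $\pi(x)$ is positive. The cost of the pair is
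\[
C(\pi,p)=\sum_xf(x)\pi(x)+\lambda\sum_xp(x).
\]
The first lemma is standard \cite{Borkar}. We prove it to keep the paper self-contained.

\begin{lemma}
\label{lem:pairs}
Fix any initial state.
\begin{enumerate}
\item[(i)] If an admissible policy has $J<\infty$, then $J\ge C(\pi,p)$ for some balanced pair. For a stationary policy $u$, the pair can be chosen with $p=u\pi$.
\item[(ii)] If a stationary policy $u$ vanishes outside a finite set, then $J=C(\pi,u\pi)$ for a balanced pair $(\pi,u\pi)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let
\[
\pi_T(x)=\frac1T\sum_{n<T}\mathbb{P}(X(n)=x),\qquad
p_T(x)=\frac1T\sum_{n<T}\mathbb{E}\big[U(n)\mathbf{1}\{X(n)=x\}\big].
\]
Steps from $x-1$ to $x$ alternate with steps from $x$ to $x-1$, so
\[
|\Lambda\pi_T(x-1)-b\pi_T(x)+\mu p_T(x)|\le 1/T .
\]
Along a subsequence, $(\pi_T,p_T)$ converges pointwise to some $(\pi,p)$, which therefore satisfies \eqref{eq:balance}. Since $J<\infty$, the sums $\sum_x f(x)\pi_T(x)$ are bounded. As $f(x)\to\infty$, the tails of $\pi_T$, and hence of $p_T$, are small uniformly in $T$. So $\sum_x\pi(x)=1$ and $\sum_xp_T(x)\to\sum_xp(x)$ along the subsequence, and Fatou's lemma gives $C(\pi,p)\le J$. For a stationary policy, the relation $p_T=u\pi_T$ passes to the limit.

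(ii) With $p=u\pi$, equation \eqref{eq:balance} prescribes the ratios $\pi(x)/\pi(x-1)$, and these equal $\rho$ for large $x$. So it has a probability solution $\pi$, and $\sum_x f(x)\pi(x)<\infty$. This $\pi$ is stationary for the irreducible chain $X$. Hence $\pi_T(x)\to\pi(x)$ and $\pi_T(x)\le\pi(x)/\pi(X(0))$. Dominated convergence gives $J=C(\pi,u\pi)$.
\end{proof}

Next define
\begin{equation}
\label{eq:H}
H(x)=\frac{\mu}{b}\sum_{j\ge0}\rho^jf(x+j),\qquad \kappa=\frac{b-\Lambda}{\mu}.
\end{equation}
The function $H$ is finite by the Stability Assumption. It is strictly increasing and unbounded, because $f$ is non-decreasing and unbounded. To a balanced pair we attach the number $q\ge0$ given by
\begin{equation}
\label{eq:q}
\mu q=b\pi(0)-\mu p(0).
\end{equation}
Thus $\mu q$ is the average capacity offered to the empty queue.

\begin{lemma}
\label{lem:decomp}
Every balanced pair satisfies
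\[
\sum_xf(x)\pi(x)=qH(0)+\sum_xp(x)H(x),\qquad \kappa=q+\sum_xp(x).
\]
\end{lemma}

\begin{proof}
Equations \eqref{eq:q} and \eqref{eq:balance} give, by induction on $x$,
\[
\pi(x)=\frac{\mu}{b}\Big(\rho^xq+\sum_{y\le x}\rho^{x-y}p(y)\Big).
\]
Multiply by $f(x)$ and sum over $x$ to get the first identity. Sum without the factor $f(x)$ to get the second. All terms are non-negative, so the sums may be interchanged.
\end{proof}

\section{Whittle-like Indexability}
\label{sec:whittle}

Write $t^+=\max(t,0)$ and
\[
m(x)=\frac{\mu}{a}\Big(\frac{\Lambda}{a}\Big)^{x}.
\]

\begin{lemma}
\label{lem:cap}
Every balanced pair satisfies $p(x)\le q\,m(x)$, with equality if and only if $p(y)=\pi(y)$ for all $y\le x$.
\end{lemma}

\begin{proof}
By \eqref{eq:q} and \eqref{eq:balance}, we have $a\pi(0)\le\mu q$ and $a\pi(y)\le\Lambda\pi(y-1)$ for $y\ge1$. The slack in the inequality at $y\ge0$ is $\mu(\pi(y)-p(y))$. Chaining these inequalities gives $p(x)\le\pi(x)\le q\,m(x)$ and the condition for equality.
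\end{proof}

\begin{theorem}
\label{thm:main}
Let $a>0$, let $f$ be non-decreasing and unbounded, and let the Stability Assumption hold. Put
\begin{equation}
\label{eq:index}
w(x)=H(0)-H(x)-\sum_{y<x}m(y)\big(H(x)-H(y)\big).
\end{equation}
Then $0=w(0)>w(1)>\cdots$ and $w(x)\to-\infty$. For every $\lambda\in\mathbb{R}$, a stationary policy $u$ is optimal if and only if
\begin{equation}
\label{eq:policy}
u(x)=1\ \text{ whenever }\lambda<w(x),\qquad u(x)=0\ \text{ whenever }\lambda>w(x).
\end{equation}
Consequently $\mathcal{P}(\lambda)=\{x:\lambda\le w(x)\}$. This set decreases monotonically from $\mathbf{S}$ to the empty set as $\lambda$ goes from $-\infty$ to $+\infty$, so the problem is Whittle-like indexable, with index $w$.
\end{theorem}

\begin{proof}
For $t\in\mathbb{R}$, let
\[
\Psi(t)=H(0)-t-\sum_xm(x)\big(t-H(x)\big)^+ .
\]
On a bounded interval only finitely many terms are non-zero. So $\Psi$ is a continuous, strictly decreasing bijection of $\mathbb{R}$. Since $w(x)=\Psi(H(x))$, the claims about $w$ follow.

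Given $\lambda$, define $\theta$ by $\Psi(\theta)=\lambda$, and set $\beta=\kappa(\theta+\lambda)$. For any balanced pair, Lemma \ref{lem:decomp} and then the definition of $\theta$ give
\begin{align}
C(\pi,p)-\beta
&=q\big(H(0)-\theta-\lambda\big)+\sum_xp(x)\big(H(x)-\theta\big)\nonumber\\
&=\sum_x\big(q\,m(x)-p(x)\big)\big(\theta-H(x)\big)^+ +\sum_xp(x)\big(H(x)-\theta\big)^+ .
\label{eq:main}
\end{align}
By Lemma \ref{lem:cap} every term is non-negative, so $C(\pi,p)\ge\beta$. The set $\{H<\theta\}=\{w>\lambda\}$ is an initial segment of $\mathbf{S}$, and $\{H>\theta\}=\{w<\lambda\}$. The same lemma therefore shows that
\begin{equation}
\label{eq:equality}
C(\pi,p)=\beta\iff p=\pi\text{ on }\{w>\lambda\}\ \text{ and }\ p=0\text{ on }\{w<\lambda\}.
\end{equation}

By Lemma \ref{lem:pairs}(i), every admissible policy has $J\ge\beta$. A policy satisfying \eqref{eq:policy} vanishes outside a finite set, so it has $J=\beta$ by Lemma \ref{lem:pairs}(ii) and \eqref{eq:equality}. It is thus optimal, and $\beta$ is the optimal cost. Conversely, if $u$ is optimal, Lemma \ref{lem:pairs}(i) gives a balanced pair $(\pi,u\pi)$ of cost $\beta$. Since $\pi>0$, \eqref{eq:equality} forces \eqref{eq:policy}.

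Hence $\mathcal{P}(\lambda)=\{x:\lambda\le w(x)\}$. These sets are nested, their union over $\lambda$ is $\mathbf{S}$, and they are empty for $\lambda>0$.
\end{proof}

\noindent\textbf{Note:} The way ties are broken does not matter. If $\lambda<\lambda'$, then by \eqref{eq:policy} a state that is passive under some optimal stationary policy for $\lambda'$ is passive under every optimal stationary policy for $\lambda$.

\subsection{The Value Function}
\label{sec:value}

The proof of indexability is complete. We now check that it agrees with the dynamic programming formulation in \cite[equation (8)]{PBK}. For $V:\mathbf{S}\to\mathbb{R}$, let $D(0)=0$ and $D(x)=V(x)-V(x-1)$ for $x\ge1$. That equation then reads
\begin{equation}
\label{eq:DP}
\beta=f(x)+\Lambda D(x+1)+\min\big(\lambda-aD(x),\,-bD(x)\big),\qquad V(0)=0,
\end{equation}
where $\beta$ is the optimal cost. The first entry of the minimum corresponds to the passive mode and the second to the active mode.

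\begin{theorem}
\label{thm:DP}
Under the assumptions of Theorem \ref{thm:main}, equation \eqref{eq:DP} has exactly one solution $V$, and $V$ is strictly increasing and strictly convex. The passive mode attains the minimum at $x$ if and only if $\lambda\le w(x)$, and the active mode if and only if $\lambda\ge w(x)$.
\end{theorem}

\begin{proof}
Equation \eqref{eq:DP} determines $D(x+1)$ from $D(x)$, which gives existence and uniqueness. Let $A(x)=\lambda+\mu D(x)$ be the first entry of the minimum minus the second. With $\theta$ as above and $\beta=\kappa(\theta+\lambda)$, the recursion becomes
\begin{equation}
\label{eq:A}
aA(x)+\mu A(x)^+-\Lambda A(x+1)=\mu f(x)-(b-\Lambda)\theta,\qquad A(0)=\lambda .
\end{equation}
We claim that its solution is
\[
A(x)=H(x)-\theta-R(x),\qquad R(x)=\sum_{j\ge0}m(j)\big(\theta-H(x+j)\big)^+ .
\]
This function equals $\Psi(\theta)=\lambda$ at $0$. It has the sign of $H(x)-\theta$, because $R\ge0$ and $R(x)=0$ when $H(x)\ge\theta$. For the same reason $A(x)^+=(H(x)-\theta)^+$. Also $aR(x)-\Lambda R(x+1)=\mu(\theta-H(x))^+$. So the left side of \eqref{eq:A} is
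\[
b\big(H(x)-\theta\big)-\Lambda\big(H(x+1)-\theta\big),
\]
which equals the right side by \eqref{eq:H}. This proves the claim.

The sign of $H(x)-\theta$ is that of $\lambda-w(x)$, which identifies the minimizers. Finally, $H$ is strictly increasing and $R$ is non-increasing, so $D$ increases strictly from $D(0)=0$.
\end{proof}

In particular, Lemmas 3.1--3.3 of \cite{PBK} are recovered as consequences, without convexity of $f$.

\subsection{Computation of the Whittle-like index}

In \cite{PBK} the index is approximated by an iteration that solves a linear system at each step. Formula \eqref{eq:index} gives it exactly. Equivalently, $w(0)=0$ and
\[
w(x+1)=w(x)-\big(H(x+1)-H(x)\big)\Big(1+\sum_{y\le x}m(y)\Big).
\]
For a linear cost $f(x)=cx$ with $c>0$, we have $H(x)-H(y)=c(x-y)/\kappa$, and so
\begin{equation}
\label{eq:linear}
w(x)=-\frac{c}{\kappa}\Big(x+\sum_{y<x}(x-y)\,m(y)\Big).
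\end{equation}

\section{Examples}
\label{sec:examples}

\noindent\textbf{Two files on two servers.} The first network simulated in \cite{PBK} has $a=\mu=0.2$. File 1 has $\Lambda=0.2$ and $f(x)=13x$, and file 2 has $\Lambda=0.1$ and $f(x)=10x$. By \eqref{eq:linear}, their indices are
\[
w_1(x)=-\frac{13}{2}\,x(x+3),\qquad w_2(x)=-\frac{20}{3}\big(3x-2+2^{1-x}\big).
\]
As a check, for file 1 the policies that are passive exactly on $\{0\}$, $\{0,1\}$ and $\{0,1,2\}$ have costs
\[
13+\frac{\lambda}{2},\qquad \frac{52}{3}+\frac{2\lambda}{3},\qquad \frac{91}{4}+\frac{3\lambda}{4}.
\]
Consecutive costs agree at $\lambda=-26=w_1(1)$ and at $\lambda=-65=w_1(2)$.

\medskip
\noindent\textbf{A file on a single server.} Suppose that $a=0$, keep the other assumptions, and let $\lambda<0$. Lemmas \ref{lem:pairs}(i) and \ref{lem:decomp} do not use $a>0$, and the latter gives
\[
C(\pi,p)-\kappa\big(H(0)+\lambda\big)=-\lambda q+\sum_{x\ge1}p(x)\big(H(x)-H(0)\big)\ge0 .
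\]
Now $q=\pi(0)-p(0)$, so equality holds exactly when $p(0)=\pi(0)$ and $p(x)=0$ for $x\ge1$. In that case \eqref{eq:balance} gives $\pi(x)=(1-\rho)\rho^x>0$. The policy that is passive at $0$ and active elsewhere attains the bound, since its chain is irreducible and the proof of Lemma \ref{lem:pairs}(ii) applies. It is therefore the only optimal stationary policy.

Thus $\mathcal{P}(\lambda)=\{0\}$ for all $\lambda<0$, and the passive sets do not exhaust $\mathbf{S}$. So the hypothesis $a>0$ cannot be dropped. This degeneracy of the average cost criterion is known; see \cite{NM06}.

\section{Conclusions and Future Work}
\label{sec:conc}

For a file stored on at least two servers, with a non-decreasing unbounded cost and under the Stability Assumption, the identity \eqref{eq:main} yields the optimal policies, their threshold form, indexability and the index at once. Like the theorem of \cite{PBK}, these results concern the decoupled problem. They do not bound the loss of the index policy in the full network, and the explicit index may be of use in studying that question.

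\end{document}
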